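# How much can a progress-based threshold save in event-triggered gradient tracking?

Claude

*Autonomous unpublished manuscript*

**Abstract—** This work asks how many broadcasts the progress-based scheduler of Liu and Shi saves, and how large its parameter $\eta$ may be. We consider smooth nonconvex objectives and a symmetric mixing matrix $P$. The existing convergence conditions force $\eta<1/10$, whereas no broadcast is skipped unless $\eta>1$. Let $k=\lceil\sqrt\eta\rceil$, and first suppose that $\eta>1$ is not a perfect square. If $k\|I-P\|<2$, a run with a small step-size and nearly equal initial gradients converges and broadcasts exactly every $k$ iterations. If $k\|I-P\|>2$, such a run can diverge for every step-size. From any common initial point, and for any $\eta$, a small step-size gives convergence once $k\|I-P\|$ is below an absolute constant. Below a constant that depends on the number of agents and the condition number of $I-P$, the step-size and iteration bounds are independent of $\eta$. Apart from a transient, the broadcasts then drop by a factor of order $\sqrt\eta$.

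## I. Introduction

Communication often dominates the cost of distributed optimization. Event-triggered methods reduce it by letting an agent broadcast only when its variables have moved far enough from the copy that its neighbors hold.

The thresholds in use are of two kinds. The first kind decays with time, as in the nonconvex method of [2]. The second kind is computed from the iterates. Lazy aggregation compares the innovation with recent differences of iterates [3], [4]. Triggered gradient tracking [5] converges on strongly convex problems when its relative threshold is small enough. Liu and Shi [1] gave distributed optimization with gradient tracking (DOGT) [6] a particularly simple rule: an agent broadcasts when its squared innovation reaches $\eta$ times its squared last step. They proved that the resulting algorithm, ET-DOGT, converges on nonconvex problems for small $\eta$.

The schedule that this rule produces has not, to our knowledge, been analyzed. Periodic inter-event times are known to arise for linear plants [7], [8], and gradient tracking with a prescribed period is studied in [9], [10]. Neither line of work covers ET-DOGT, whose agents may fall out of step or stay silent for a long time.

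In this work, we determine the saving and the admissible range of $\eta$ for the unmodified algorithm with symmetric $P$. The conditions in [1] only cover runs that skip nothing. Moreover, an argument that only bounds the size of the triggering error cannot reach $\eta=4$. We pass this barrier by using the fact that the error comes from holding a sample.

- Theorem 1 locates the stability boundary at $\lceil\sqrt\eta\rceil\|I-P\|=2$ for starts near consensus and non-square $\eta$.
- Theorem 2 proves convergence from any common initial point within an absolute constant of this boundary.
- Theorem 3 proves a saving of order $\sqrt\eta$ from any common initial point, within a network-dependent constant of the boundary.

Section II recalls the algorithm, and Section III studies the scheduler. Section IV contains the rate analysis. Section V discusses the choice of $P$, and Section VI concludes.

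## II. Problem Statement and Preliminaries

### A. Basic Set-up

A group of $n\ge2$ agents minimizes $f=\frac1n\sum_if_i$ over $\mathbb R^d$. The following assumptions hold throughout.

*Assumption 1:* $P$ is symmetric and $P\mathbf 1=\mathbf 1$. Zero is a simple eigenvalue of $I-P$, and its other eigenvalues lie in $(0,2)$.

*Assumption 2:* Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

Let $\mu$ and $\lambda=\|I-P\|$ be the smallest and largest positive eigenvalues of $I-P$, and let $A=(I-P)\otimes I$. For a stacked vector $z=[z_1;\dots;z_n]$, write $\bar z=\frac1n\sum_iz_i$ and $\tilde z=z-\mathbf 1\otimes\bar z$.

### B. ET-DOGT

Agent $i$ keeps an iterate $x_i$ and a gradient tracker $s_i$. With step-size $\alpha$, put $y_i=\alpha s_i$ and $q_i=[x_i;y_i]$. Hats denote the last broadcast values. All agents start from $x_i^0=x_0$ and $s_i^0=\nabla f_i(x_0)$, and broadcast at time $0$. The update of [1] is

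$$v^t:=x^{t+1}-x^t=-y^t-A(\hat x^t-\hat y^t),\qquad w^t:=y^{t+1}-y^t=-A\hat y^t+g^t,\tag{1}$$

where $g_i^t=\alpha(\nabla f_i(x_i^{t+1})-\nabla f_i(x_i^t))$. Agent $i$ broadcasts at time $t\ge1$, setting $\hat q_i^t=q_i^t$, if and only if

$$\|q_i^t-\hat q_i^{t-1}\|^2\ge\eta\|v_i^{t-1}\|^2.\tag{2}$$

The errors $a=x-\hat x$ and $b=y-\hat y$ therefore satisfy

$$\|a_i^{t+1}\|^2+\|b_i^{t+1}\|^2\le\eta\|v_i^t\|^2.\tag{3}$$

We write
$$k=\lceil\sqrt\eta\rceil,\qquad\kappa=\alpha L,\qquad\zeta=\|\tilde s^0\|.$$
Note that $\|g^t\|\le\kappa\|v^t\|$ and $\bar w=\bar g$. Also $\bar v=-\alpha\bar s$, where $\bar s=\frac1n\sum_i\nabla f_i(x_i)$ is the stationarity measure of [1].

The next lemma is the usual descent inequality, cf. [1, Lemma 1]. It is proved in the Appendix.

*Lemma 1:* If $\kappa\le1$, then
$$\tfrac n2\|\bar v^t\|^2\le n\alpha\big(f(\bar x^t)-f(\bar x^{t+1})\big)+\kappa\sqrt n\,\|\tilde x^t\|\|\bar v^t\|.\tag{4}$$

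## III. Scheduler Analysis

### A. Small Thresholds

*Proposition 1:* If $\eta\le1$, every agent broadcasts at every time. The conditions of [1, Lemma 2] imply $\eta<1/10$.

*Proof:* If $\hat q_i^{t-1}=q_i^{t-1}$, the left side of (2) is at least $\|v_i^{t-1}\|^2$. Induction gives the first claim.

In [1], $\beta\in(0,1)$ bounds the second singular value of $P$, so $\lambda\ge1-\beta$. The conditions $\rho_x>0$ and $\rho_q>0$ there imply
$$\tfrac{15}4\eta\gamma<\tfrac14(1-\beta)(3+\beta),\qquad\gamma>\tfrac{2(1+\beta)}{1-\beta}\lambda^2\ge2(1+\beta)(1-\beta).$$
Hence $\eta<(3+\beta)/(30(1+\beta))\le1/10$. ∎

*Remark 1:* The analysis in [1] uses the scheduler only through (3). No such analysis can cover $\eta\ge4$, unless $P=\mathbf 1\mathbf 1^T/n$. Take linear $f_i$ and the errors $a^t=0$, $b^t=-2v^{t-1}$, which satisfy (3). Then (1) gives
$$x^{t+1}-2x^t+x^{t-1}=-A^2x^{t-1}.$$
For an eigenvalue $\ell>0$ of $I-P$, the characteristic roots $1\pm\mathrm i\ell$ are unstable. They are excited by $f_i(x)=\phi_ix$, where $\phi$ is an eigenvector with $\ell\notin\{0,1\}$.

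### B. Steady Motion and Silence

*Lemma 2:* Suppose that agent $i$ broadcasts at $t_0$ and is silent in $(t_0,t_0+j)$. Suppose also that $z\ne0$, $\vartheta<1$, and
$$\|(v_i^t-z,\;w_i^t)\|\le\vartheta\|z\|\qquad(t_0\le t<t_0+j).$$
Then the agent is silent at $t_0+j$ if $j<\sqrt\eta\,\frac{1-\vartheta}{1+\vartheta}$, and it broadcasts if $j\ge\sqrt\eta\,\frac{1+\vartheta}{1-\vartheta}$.

*Proof:* The innovation has norm between $j(1-\vartheta)\|z\|$ and $j(1+\vartheta)\|z\|$. The last step has norm between $(1-\vartheta)\|z\|$ and $(1+\vartheta)\|z\|$. ∎

If $\sqrt\eta\notin\mathbb N$, there is a $\vartheta_\eta\in(0,1)$ for which Lemma 2 gives silence for $j<k$ and a broadcast at $j=k$. The next lemma says that a silent agent cannot have a steady nonzero velocity.

*Lemma 3:* Let $J$ be a set of $6k$ consecutive times such that agent $i$ is silent at $t+1$ for all $t\in J$. Then, for every $z\in\mathbb R^d$,
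$$k\|z\|\le2\sum_{t\in J}\|v_i^t-z\|.$$

*Proof:* Let $e_t=\|v_i^t-z\|$ and $e=\sum_Je_t$. For $t$ in the first half of $J$, we have $a_i^{t+3k+1}-a_i^{t+1}=\sum_{\tau=t+1}^{t+3k}v_i^\tau$. By (3),
$$3k\|z\|-e\le2k\|z\|+k(e_t+e_{t+3k}).$$
Averaging over these $3k$ values of $t$ gives $k\|z\|\le4e/3$. ∎

### C. Starts near Consensus

*Theorem 1:* Let $\eta>1$ and $\sqrt\eta\notin\mathbb N$.

i) If $k\lambda<2$, there are $\delta,\kappa_0>0$, depending only on $P$ and $\eta$, with the following property. When $\alpha L\le\kappa_0$ and $\zeta<\delta\|\nabla f(x_0)\|$, all agents broadcast exactly at the multiples of $k$. Moreover, $\tilde x^t\to0$ and $\sum_t\|\bar s^t\|^2\le4(f(x_0)-f^*)/\alpha$.

ii) If $k\lambda>2$, then for all $\alpha,L,\delta>0$ there are convex quadratics $f_i$ on $\mathbb R^2$ satisfying Assumption 2, and a point $x_0$ with $\zeta<\delta\|\nabla f(x_0)\|$, for which $\tilde x^t$ is unbounded.

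*Proof:* Let $\xi=(\tilde x,\tilde y)$. Suppose that all agents broadcast at $t_0$, and freeze the hats for $k$ steps. If $g=0$, then (1) gives $\xi^{t_0+k}=\Phi\xi^{t_0}$, where
$$\Phi=\begin{bmatrix}I-kA&\frac{k(k+1)}2A-kI\\0&I-kA\end{bmatrix}.\tag{5}$$

i) On the disagreement subspace, $\Phi$ has spectral radius below one. Choose a norm $|\cdot|$ in which $|\Phi|=\theta<1$. The norm can be built from the case $d=1$, so all constants below depend only on $P$ and $\eta$.

Suppose $|\xi^{t_0}|<\delta'\|\bar y^{t_0}\|$ with $\delta'\le1$. Since $\|g\|\le\kappa\|v\|$, during the $k$ frozen steps we have
$$\|(v_i^t+\bar y^{t_0},\;w_i^t)\|\le C(\delta'+\kappa)\|\bar y^{t_0}\|.$$
After these steps,
$$|\xi^{t_0+k}|\le(\theta\delta'+C\kappa)\|\bar y^{t_0}\|,\qquad\|\bar y^{t_0+k}\|\ge(1-C\kappa)\|\bar y^{t_0}\|.$$
Choose $\delta'$ small, and then $\kappa_0$ small. By Lemma 2, nobody broadcasts before $t_0+k$ and everybody broadcasts at $t_0+k$. The inequality $|\xi|<\delta'\|\bar y\|$ then holds again. It holds at time $0$ if $\delta$ is small, so the schedule is periodic.

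It follows that $\|\tilde x^t\|\le C\|\bar v^t\|$ for all $t$. Summing (4) gives the remaining claims.

ii) Let $\phi$ be an eigenvector of $I-P$ for $\lambda$. Take $x_0=(1,0)$ and
$$f_i(x)=\tfrac h2(x^{[1]})^2+\varepsilon\phi_ix^{[2]},\qquad0<h\le\min\{L,\vartheta_\eta/(2k\alpha)\}.$$
We compute the trajectory under the periodic schedule, and then check that (2) produces this schedule. In the $m$-th period we apply Lemma 2 with $z=v_i^{mk}$.

The first coordinate stays in consensus and follows gradient descent. Its velocity is never zero. It contributes at most $k\alpha h\|z\|\le\vartheta_\eta\|z\|/2$ to the deviation in Lemma 2.

For the second coordinate, put $\rho=1-k\lambda<-1$ and $\gamma=k((k+1)\lambda/2-1)>0$. By (5) and (1), for $0\le j<k$,
$$y^{mk}=\rho^my^0,\qquad x^{mk}=m\gamma\rho^{m-1}y^0,\qquad v^{mk+j}=\Big((j+1)\lambda-1+\frac{m\lambda\gamma}{|\rho|}\Big)y^{mk},$$
and $w^{mk+j}=-\lambda y^{mk}$. This coordinate contributes at most $k\lambda|y_i^{mk}|$ to the deviation. That is at most $\vartheta_\eta\|z\|/2$ for $m\ge m_0$, where $m_0$ does not depend on $\varepsilon$. For small $\varepsilon>0$, the same bound holds for $m<m_0$, and $\zeta<\delta h$.

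Thus the schedule is periodic, and the second coordinate of $\tilde x^{mk}$ diverges. ∎

## IV. Rate Analysis

### A. Analysis Set-up

For general starts, the agents need not broadcast together. Define $u=-y-Ax$ and $r=A(a+\hat y)$. From (1),
$$v=u+r,\qquad\Delta u^t:=u^{t+1}-u^t=-w^t-Av^t=A(\hat y^t-v^t)-g^t,\tag{6}$$
$$\tilde y^{t+1}=(I-A)\tilde y^t+Ab^t+\tilde g^t,\qquad\tilde x^{t+1}=(I-A)(\tilde x^t-\tilde y^t)+A(a^t-b^t).\tag{7}$$
With $A^+$ the pseudoinverse, we use the energy
$$E^t=\tfrac12\langle u^t,A^+u^t\rangle+\tfrac12\langle x^t,Ax^t\rangle.$$
For a horizon $T$, write $\|z\|_T^2=\sum_{t<T}\|z^t\|^2$, and set
$$B=1+k^2\lambda,\quad H=\alpha\zeta/\sqrt\mu,\quad V=\sqrt n\,\|\bar v\|_T,\quad M^2=\|v\|_T^2+E^0+E^T.$$
Note that $E^0\le H^2/2$. The symbol $\lesssim$ hides absolute constants only.

### B. Convergence from Arbitrary Starts

*Lemma 4:* There is an absolute constant $c\in(0,1)$ such that, if
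$$k\lambda\le c,\qquad\alpha L\le c\mu/B^2,\tag{8}$$
then $\|b\|_T\lesssim BM$ and $M\lesssim H+BV$ for every $T$.

*Proof:* Cut $[0,T)$ at the broadcast times of each agent $i$ into holding intervals $I=[t_0,t_1)$. Sums over $I$ run over all agents and all their intervals. For $J\subset I$, write $\|z\|_J^2=\sum_{t\in J}\|z_i^t\|^2$. Define
$$D_I=y_i^{t_1}-y_i^{t_0},\quad Y^2=\sum_I\|D_I\|^2,\quad Q^2=\sum_{t<T}\langle\hat y^t,A\hat y^t\rangle,\quad N=M+\frac{Q+Y}{\sqrt\lambda}.$$
By (1), (3) and (6),
$$\|A\hat y\|_T+\|w\|_T+\|\Delta u\|_T\lesssim\lambda N,\qquad\|a\|_T\le kM,\qquad\|r\|_T\lesssim k\lambda N.\tag{9}$$

*Step 1: Estimates on holding intervals.* Let $R_J^2=\|r\|_J^2+k^2\|\Delta u\|_J^2+k^2\|w\|_J^2$. Then $\sum_IR_I^2\lesssim(k\lambda N)^2$. If $J=[t',t'')$ and $|J|\le13k$, then (6) gives
$$\|v-u^{t''}\|_J\le\|r\|_J+|J|\,\|\Delta u\|_J\lesssim R_J.$$

Suppose $|I|\le6k$. Then $\|b\|_I\le|I|\,\|w\|_I\lesssim R_I$, and
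$$\|D_I\|\|u_i^{t_1}\|\le\|w\|_I\sqrt{|I|}\,\|u_i^{t_1}\|\lesssim\|w\|_I(\|v\|_I+R_I).$$

Suppose $|I|>6k$. Cut $I$ into pieces $J=[t',t'')$ with $6k<|J|\le13k$. Apply Lemma 3 to the first $6k$ times of $J$, with $z=u_i^{t''}$. This gives $\sqrt k\|u_i^{t''}\|\lesssim R_J$, and hence $\|v\|_J\lesssim R_J$. Therefore
$$\|b\|_I\le k\|v\|_I\lesssim kR_I,\qquad\|u_i^{t_1}\|\lesssim R_I/\sqrt k.$$

Summing over both kinds of interval, with the Cauchy–Schwarz inequality, yields
$$\|b\|_T\lesssim BN,\qquad\sum_I\|D_I\|\|u_i^{t_1}\|\lesssim\lambda N(M+\sqrt c\,N).\tag{10}$$

Next let $X_I=x_i^{t_1}-x_i^{t_0}$. For $t,t+1\in I$, (3) gives
$$\|a_i^{t+1}\|^2-\|a_i^t\|^2\le2\langle a_i^{t+1},v_i^t\rangle\le2k\|v_i^t\|^2.$$
Since $X_I=a_i^{t_1-1}+v_i^{t_1-1}$, we get $\|X_I\|\lesssim\sqrt k\|v\|_I$, whatever the length of $I$. Summation by parts gives
$$\sum_{t\in I}\langle b_i^t,v_i^t\rangle=\langle D_I,X_I\rangle-\sum_{t\in I}\langle w_i^t,a_i^t+v_i^t\rangle.$$
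Consequently,
$$\Big|\sum_{t<T}\langle b^t,v^t\rangle\Big|\lesssim\sqrt k\,YM+k\lambda NM\lesssim\sqrt c\,NM.\tag{11}$$

*Step 2: $N\lesssim M$.* Let $G=\sum_{t<T}\langle\hat y^t,g^t\rangle$, and let $[\cdot]$ denote the value at $T$ minus the value at $0$. Since $\hat y_i=y_i^{t_0}$ on $I$, we have
$$\tfrac12Y^2=Q^2+\tfrac12[\|y\|^2]-G,$$
$$Q^2=G+[\langle y,u\rangle]-\sum_I\langle D_I,u_i^{t_1}\rangle+\sum_{t<T}\langle A\hat y^t,v^t\rangle.$$
The first identity follows by expanding $\|y_i^{t_0}+D_I\|^2$. It is a discrete form of the passivity of sample-and-hold errors used in [11]. The second follows by inserting $A\hat y=g+\Delta u+Av$ and summing by parts.

We have $\|\hat y\|_T\le Q/\sqrt\mu+M+\|b\|_T$. Thus (8) and (10) give $|G|\lesssim\lambda MN$.

In the brackets, the mean parts are $\pm n[\|\bar y\|^2]$. They have size at most $3\kappa M^2$, because $\bar y=-\bar v$ and $\bar w=\bar g$. The disagreement parts are $\lesssim\lambda M^2$, because $\tilde y=-\tilde u-Ax$ and $\|\tilde u\|^2+\|Ax\|^2\le2\lambda E$.

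With (9) and (10), the two identities give $Q^2+Y^2\lesssim\lambda N(M+\sqrt cN)$. So $N^2\lesssim MN+\sqrt cN^2$, and $N\lesssim M$ for small $c$. By (10), this proves the first claim.

*Step 3: Energy balance.* Using (6) and $Ax=-\tilde y-\tilde u$, we find at each time $t$ that
$$\begin{aligned}E^{t+1}-E^t+2\|\tilde v\|^2={}&-\langle\tilde v,b\rangle-\langle a+\hat y,A\hat y\rangle+2\langle r,v\rangle-\langle u,A^+g\rangle\\&+\tfrac12\langle\Delta u,A^+\Delta u\rangle+\tfrac12\langle v,Av\rangle.\end{aligned}$$
Sum over $t<T$. By (10) and (11), the first term on the right contributes $\lesssim\sqrt cM^2+BVM$.

By (9), the second and third terms contribute $\lesssim k\lambda M^2$. The fourth contributes $\lesssim(\kappa/\mu)M^2$. By (6), the last two contribute $\lesssim Q^2+(\lambda+\kappa^2/\mu)M^2\lesssim\lambda M^2$.

Since $\|v\|_T^2=\|\tilde v\|_T^2+V^2$, we obtain $M^2\lesssim H^2+V^2+\sqrt cM^2+BVM$. The second claim follows. ∎

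*Theorem 2:* There is an absolute constant $c>0$ such that, under (8) and for every $x_0$, we have $\tilde x^t\to0$ and
$$\sum_{t\ge0}\|\bar s^t\|^2\le\Gamma:=\frac{4(f(x_0)-f^*)}\alpha+\frac{\zeta^2}{n\mu}.\tag{12}$$

*Proof:* For $0<\ell\le1$, convolution with the sequence $(1-\ell)^j$, $j\ge0$, has $\ell^2$-gain $1/\ell$. Applying this to (7) in each eigenspace gives
$$\|\tilde y\|_T\le H+\|b\|_T+\kappa M/\mu,\qquad\|\tilde x\|_T\le\|\tilde y\|_T/\mu+2kM.$$
By Lemma 4 and $k\le1/\mu$, we get $\mu\|\tilde x\|_T\lesssim B^2(H+V)$. After decreasing $c$, this gives $\kappa\|\tilde x\|_T\le(H+V)/8$.

Summing (4) now yields $V^2\le4n\alpha(f(x_0)-f^*)+H^2$ for all $T$, which is (12). It also follows that $\tilde x^t$ is square summable. ∎

*Remark 2:* Call $\eta$ safe if, for all small enough $\alpha L$, we have $\bar s^t\to0$ and $\tilde x^t\to0$ on every problem. Let $\eta^*(P)$ be the infimum of the values that are not safe. Theorems 1 and 2 give
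$$\lfloor c/\lambda\rfloor^2\le\eta^*(P)\le\lfloor2/\lambda\rfloor^2.$$
For $\lambda\le c$, this determines $\eta^*(P)$ up to an absolute factor, uniformly over all networks.

### C. Number of Broadcasts

We now fix $n$ and a bound $\chi$ on $\lambda/\mu$, and assume
$$\lambda\le\chi\mu,\qquad k\lambda\le c',\qquad\alpha L\le c'\mu.\tag{13}$$
This step-size condition does not involve $\eta$. The key fact is that the tracker of a silent agent hardly moves. It is proved in the Appendix.

*Lemma 5:* For every $\delta>0$, there is $c'=c'(n,\chi,\delta)>0$ such that the following holds under (13). Suppose that agent $i$ is silent in $(t_0,t_1)$, that $t_1-t_0\le2/\lambda$, and that
$$\|v^t\|+\|w^t\|/\lambda\le\nu\qquad(t_0\le t<t_1).$$
Then $\|y_i^{t_1}-y_i^{t_0}\|\le\delta\nu$.

*Theorem 3:* There are $c',C'>0$, depending only on $n$ and $\chi$, such that the following hold under (13) for every $\eta>1$ and every $x_0$.

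i) We have $\tilde x^t\to0$, and (12) holds.

ii) There is a time $t^*\le\infty$ with $\sum_{t<t^*}\|\bar s^t\|\le C'\zeta/\mu$, such that every inter-event time that begins after $t^*$ lies between
$$(1-C'k\lambda)\sqrt\eta\qquad\text{and}\qquad\big\lceil(1+C'k\lambda)\sqrt\eta\,\big\rceil.$$

iii) Let $T_\epsilon\le\Gamma/\epsilon^2$ be the first time with $\|\bar s^t\|\le\epsilon$. Up to this time, each agent broadcasts at most
$$\frac{2T_\epsilon}{\sqrt\eta}+\frac{C'\zeta}{\mu\epsilon}+2$$
times.

*Proof:* Constants $C$ depend on $n$ and $\chi$. The symbol $o(z)$ denotes $z$ times a factor that tends to zero with $c'$, uniformly for given $n$ and $\chi$.

*Step 1: One block.* Let $m=\lceil1/\lambda\rceil$ and $t_l=lm$. Block $l$ is $[t_l,t_{l+1})$. Put $h=\tilde y-\tilde b$, the disagreement part of $\hat y$, and define
$$\nu_l=\max_{t_l\le t<t_{l+1}}\big(\|v^t\|+\|w^t\|/\lambda\big),\qquad S_l=\|\bar v^{t_l}\|,$$
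$$\xi_l=\|(h^{t_l},\tilde u^{t_l})\|+\lambda\|a^{t_l}\|,\qquad\beta_l=\sum_i\|b_i^{t_l}\|.$$
Let $\varrho_l$ be the part of $\beta_l$ that belongs to agents who broadcast in $(t_l,t_{l+1}]$.

For $t_l\le t\le t_{l+1}$, let $e^t=b^t-b^{t_l}$. Then $e_i^t$ is the change of $y_i$ over a silent stretch, minus $b_i^{t_l}$ if agent $i$ has broadcast since $t_l$. By Lemma 5,
$$\|e^t\|\le\varrho_l+o(\nu_l),\qquad\beta_{l+1}\le\beta_l-\varrho_l+o(\nu_l).\tag{14}$$

Let $p^t=\tilde y^t-\tilde b^{t_l}=h^t+\tilde e^t$. By (6) and (7),
$$\begin{bmatrix}p\\\tilde u\end{bmatrix}^{t+1}=\begin{bmatrix}I-A&0\\A&I-A\end{bmatrix}\begin{bmatrix}p\\\tilde u\end{bmatrix}^{t}+\begin{bmatrix}Ae+\tilde g\\-Ae-\tilde g-Ar\end{bmatrix}^t.$$
On the eigenspace of $\ell$, the matrix has squared norm at most $1-\ell+3\ell^2\le1-\ell/2$. Over one block, it therefore contracts by $\theta=\exp(-1/(4\chi))$.

We have $\|r^{t_l}\|\le\xi_l+o(\nu_l)$, and $\|r^t\|\le3k\lambda\nu_l$ at the other times of the block. So the norms of the inputs sum to at most $C\varrho_l+o(\xi_l+\nu_l)$. Hence
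$$\xi_{l+1}\le\theta\xi_l+K\theta\varrho_l+o(\xi_l+\nu_l)$$
for a constant $K=K(n,\chi)\ge1$.

Define $d_l=\xi_l+K\varrho_l$ and $\Psi_l=\xi_l+K\beta_l\ge d_l$. Recall that $\tilde v=\tilde u+r$, $w=-Ah+g$ and $Ax=-\tilde u-h-\tilde b$. Within the block, it follows that
$$\|\tilde v^t\|+\|w^t\|/\lambda\le Cd_l+o(\nu_l),\qquad\mu\|\tilde x^t\|\le C\Psi_l+o(\nu_l).\tag{15}$$
Also $\|\bar v^t-\bar v^{t_l}\|\le m\kappa\nu_l=o(\nu_l)$ for $t_l\le t\le t_{l+1}$. Thus $\nu_l\le C(d_l+S_l)$. Combining these bounds with (14) gives
$$\Psi_{l+1}\le\Psi_l-(1-\theta)d_l+o(d_l+S_l).\tag{16}$$

*Step 2: Good blocks persist.* Call block $l$ good if $d_l<\gamma S_l$. By (15), we can fix $\gamma=\gamma(n,\chi)\in(0,1)$ so that, for small $c'$, a good block has $\|v_i^t\|\ge S_l/2$ for all agents.

In a good block, (6) gives
$$\|v^t-v^\tau\|+\|w^t\|\le Ck\lambda S_l\qquad(t,\tau>t_l,\ |t-\tau|\le6k).\tag{17}$$
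By Lemma 3 with $z=v_i^{t_l+1}$, every agent broadcasts in $(t_l,t_{l+1}]$. Thus $\varrho_l=\beta_l$ and $\Psi_l=d_l$. Now (16) gives
$$d_{l+1}\le\Psi_{l+1}\le\theta\gamma S_l+o(S_l)<\gamma S_{l+1},$$
so the next block is good too.

Let $t^*$ be the start of the first good block, with $t^*=\infty$ if there is none. After $t^*$, we have $S_{l+1}=S_l+o(S_l)$ and $\|r^t\|\le Ck\lambda S_l$, so (17) also holds across block boundaries. Lemma 2 with $\vartheta=Ck\lambda$ gives the inter-event times in ii). By (15), $\mu\|\tilde x^t\|\le C\|\bar v^t\|$ for $t\ge t^*$.

*Step 3: The transient.* Before $t^*$ we have $S_l\le d_l/\gamma$. So (16) gives $\Psi_{l+1}\le\Psi_l-(1-\theta)d_l/2$. Since $\Psi_0=\sqrt2\alpha\zeta$, we obtain
$$\sum_{t<t^*}\|v^t\|\le C\alpha\zeta/\mu,\qquad\sup_{t<t^*}\|\tilde x^t\|\le C\alpha\zeta/\mu.$$
This completes ii). Summing (4) over both phases gives
$$\tfrac n2\sum_{t<T}\|\bar v^t\|^2\le n\alpha(f(x_0)-f^*)+Cc'\Big(\frac{\alpha^2\zeta^2}\mu+\sum_{t<T}\|\bar v^t\|^2\Big),$$
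which implies (12).

If $t^*<\infty$, then $\tilde x^t\to0$ by Step 2. If $t^*=\infty$, then $v^t\to0$. In that case $a^t,b^t,g^t\to0$, and (7) gives $\tilde x^t\to0$. This proves i).

Finally, ii) gives $\min\{t^*,T_\epsilon\}\le C'\zeta/(\mu\epsilon)$. Taking $C'c'\le1/2$ proves iii). ∎

## V. Choice of the Mixing Matrix

Every $\eta$ can be made safe on every network. Given a matrix $W$ that satisfies Assumption 1, take $P=I-\omega(I-W)$, as is done for compressed gossip in [12]. This scaling leaves $\lambda/\mu$ unchanged. Theorems 2 and 3 apply when $\omega$ is a small enough multiple of $1/k$, and Theorem 1 ii) shows that this order is necessary for non-square $\eta$.

The saving in Theorem 3 is measured against broadcasting at every iteration with the same $P$. It does not imply an advantage over a well-tuned periodic method. Indeed, (5) shows that a period of $k$ steps mixes like one step with $I-k(I-P)$.

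The experiments in [1] use the fastest linear averaging matrix [13], which minimizes $\max\{1-\mu,\lambda-1\}$. Optimality under the above scaling forces $\mu+\lambda=2$. On a graph that is not complete, this gives $\lambda>1$. For this matrix, $\eta\le1$ skips nothing, and every non-square $\eta>1$ diverges on some problem for every step-size. Those experiments take $\eta=1$, so by Proposition 1 the reduction reported there cannot come from test (2) as printed.

## VI. Conclusions

For symmetric mixing matrices and under the conditions above, the progress-based scheduler eventually acts as a clock with period about $\sqrt\eta$. The longest safe period has order $1/\|I-P\|$. Near consensus, and for non-square $\eta$, the boundary is exactly $\lceil\sqrt\eta\rceil\|I-P\|=2$.

We did not compute the constant $c$, and $c'$ comes from a compactness argument. The exact boundary for arbitrary starts remains open, as does the case of nonsymmetric $P$.

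## Appendix

### A. Proof of Lemma 1

Assumption 2 gives $\|\nabla f(\bar x)-\bar s\|\le L\|\tilde x\|/\sqrt n$. Since $\bar v=-\alpha\bar s$, smoothness yields
$$f(\bar x^{t+1})-f(\bar x^t)\le-\Big(\frac1\alpha-\frac L2\Big)\|\bar v^t\|^2+\frac L{\sqrt n}\|\tilde x^t\|\|\bar v^t\|.$$
Multiplying by $n\alpha$ gives (4). ∎

### B. Proof of Lemma 5

Suppose the lemma fails, and rescale so that $\nu=1$. Then there is a sequence of runs with $k\lambda\to0$ and $\kappa/\mu\to0$, a set $S$ of agents that are silent in $(t_0,t_1)$, and an $i\in S$ for which $\|y_i^{t_1}-y_i^{t_0}\|$ stays away from zero. Choose such a sequence with $|S|$ as large as possible. We pass to subsequences freely.

*Agents outside $S$.* Let $t'\in(t_0,t_1]$ be the first time by which every agent outside $S$ has broadcast after $t_0$. Put $t'=t_1$ if there is no such time.

Either $t'=t_0+1$, or a set larger than $S$ is silent in $(t_0,t')$. In both cases $y_i^{t'}-y_i^{t_0}\to0$. So $y_i^{t_1}-y_i^{t'}$ stays away from zero, and therefore so does $\lambda(t_1-t')$.

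For $j\notin S$ and $t'\le t<t_1$, the error $b_j^t$ is the change of $y_j$ over a stretch in which $S\cup\{j\}$ is silent. By maximality, $b_j^t\to0$ uniformly. Let $\Pi$ be the projection onto the agents outside $S$. Uniformly on $[t',t_1)$, we then have
$$\hat y^t-\hat y^{t'}=\Pi(y^t-y^{t'})+o(1).$$

*Agents in $S$.* On the same range, $\|r^t\|\le k\lambda+\lambda+\kappa\to0$ and $\|\Delta u^t\|\le\lambda$. Lemma 3, applied to a window near $t$ with $z=u_j^t$, shows that $u_j^t\to0$ uniformly for $j\in S$.

*The limit.* Project all local vectors onto the direction of $y_i^{t_1}-y_i^{t'}$, and use the time $\tau=\lambda(t-t')$. By the Arzelà–Ascoli theorem, $u^t$ and $y^t-y^{t'}$ converge uniformly to functions $U$ and $Z$ on an interval of positive length. Also $(I-P)/\lambda$ converges to a symmetric $A_0\succeq0$. Its kernel is spanned by $\mathbf 1$, because $\lambda\le\chi\mu$.

By (1) and (6), the function $\Omega=\dot Z$ satisfies
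$$\dot\Omega=-A_0\Pi\Omega,\qquad\dot U=-\Omega-A_0U,\qquad U_S=0.$$
If $S$ contains all agents, then $\Omega=0$, which is a contradiction.

Otherwise, let $O$ be the complement of $S$, and put $D=(A_0)_{OO}\succ0$ and $F=(A_0)_{SO}$. The rows in $O$ give
$$\Omega_O=e^{-D\tau}\omega_0,\qquad U_O=e^{-D\tau}(u_0-\tau\omega_0)$$
for some vectors $\omega_0$ and $u_0$. The rows in $S$ give $\Omega_S=-FU_O$ and $\dot\Omega_S=-F\Omega_O$. Differentiating the first relation and comparing with the second, we get
$$Fe^{-D\tau}(2\omega_0+Du_0-\tau D\omega_0)\equiv0.$$

The matrix $D$ is symmetric. The functions $e^{-\sigma\tau}$ and $\tau e^{-\sigma\tau}$, for distinct eigenvalues $\sigma$ of $D$, are linearly independent. The coefficients of $\tau e^{-\sigma\tau}$ show that $F$ annihilates each eigencomponent of $\omega_0$. The remaining coefficients then show the same for $u_0$.

Hence $\Omega_S=-FU_O=0$, so $Z_i$ is constant. This contradicts the choice of $i$. ∎
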